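\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newcommand{\R}{{\mathbb R}}
\newcommand{\bfA}{{\mathbf A}}
\newcommand{\calA}{{\mathcal A}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\calS}{{\mathcal S}}
\newcommand{\calX}{{\mathcal X}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{The trailing singular values of antisymmetric tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textit{Key words:} antisymmetric tensor, multilinear rank, higher-order singular values, inverse problem, generalized Pauli constraints.

\vspace{1ex}
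\textit{AMS subject classification.} 15A69, 15A18, 15A42

\begin{abstract}
Begovi\'c Kova\v{c} and Kressner determined the multilinear ranks of antisymmetric tensors of order $d\ge 3$ and size $n$: among the ranks from $d$ to $n$, only $d+1$ is impossible. We find the strongest quantitative form of this result in terms of the trailing singular values $\sigma_{d+1},\ldots,\sigma_n$. For all $d\ge3$ and $n\ge d+2$, we give an explicit family of lower bounds for weighted sums of $\sigma_{d+2}^2,\ldots,\sigma_n^2$ and prove that every nonnegative, nonincreasing sequence obeying these bounds is attained, the $d$ leading singular values being left free. For order three, the only restriction is $\sigma_4^2\le\sigma_5^2+\sigma_6^2+\sigma_7^2+\sigma_9^2+\sigma_{11}^2+\cdots$. For order four, we show that positive weights as small as reciprocals of Fibonacci numbers become indispensable as $n$ grows.
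\end{abstract}

\section{Introduction}

Let $\calA\in\R^{n\times\cdots\times n}$ be an \emph{antisymmetric} tensor of order $d$, so that exchanging two indices of an entry reverses its sign. The $d$ matricizations $\bfA_{(\mu)}\in\R^{n\times n^{d-1}}$ agree up to sign, and we call their common singular values
\[
 \sigma_1\ge\sigma_2\ge\cdots\ge\sigma_n\ge0
\]
the singular values of $\calA$. The number of nonzero $\sigma_i$ is the multilinear rank of $\calA$. The sum $\sigma_{r+1}^2+\cdots+\sigma_n^2$ equals the squared error of a best approximation of multilinear rank $r$ up to a factor of at most $d$; see~\cite{DDV}. A nonzero antisymmetric tensor has rank at least $d$. Low-rank approximation is therefore governed by $\sigma_{d+1},\ldots,\sigma_n$, which we call the \emph{trailing} singular values.

For $d=2$, the nonzero singular values come in equal pairs. This is the quantitative fact behind the even rank of skew-symmetric matrices. For $d\ge3$, Begovi\'c Kova\v{c} and Kressner~\cite[Theorem 2.2 and Corollary 2.3]{BK} proved that the attainable ranks are $0$, $d$, and $d+2,\ldots,n$. The gap at $d+1$, which also appears in the physics literature~\cite{Coleman}, says that $\sigma_{d+2}=0$ forces $\sigma_{d+1}=0$.

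We ask how far this result can be improved. Given $\sigma_{d+1}$, how small can the subsequent singular values be? Are there further restrictions that cannot be seen from the rank? Theorem~\ref{thm:main} answers both questions for all $d\ge3$ and $n\ge d+2$. For $d=3$, it states that numbers $\sigma_4\ge\cdots\ge\sigma_n\ge0$ are the trailing singular values of an antisymmetric tensor if and only if
\begin{equation}\label{eq:three}
 \sigma_4^2\le\sigma_5^2+\sigma_6^2+\sigma_7^2+\sigma_9^2+\sigma_{11}^2+\sigma_{13}^2+\cdots.
\end{equation}
For general $d$, the values $\sigma_{d+2},\ldots,\sigma_n$ can again be prescribed freely, and $\sigma_{d+1}^2$ ranges from $\sigma_{d+2}^2$ to the minimum of an explicit family of weighted sums. The simplest member of the family gives
\begin{equation}\label{eq:simplest}
 \sigma_{d+1}^2\le\sum_{1\le i\le\binom d2}\sigma_{d+1+i}^2+\frac12\sum_{i>\binom d2}\sigma_{d+1+i}^2 .
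\end{equation}
Here and below, $\sigma_i=0$ for $i>n$. The other members are built from subset sums, and some such complexity is unavoidable. For $d=4$ and infinitely many $n$, every finite description by linear inequalities in the $\sigma_i^2$ contains an inequality with two nonzero coefficients whose ratio is exponential in $\sqrt n$. Throughout, the leading values $\sigma_1,\ldots,\sigma_d$, and hence the norm of $\calA$, are not prescribed.

Attainable singular values of unstructured tensors have been studied by Hackbusch and Uschmajew~\cite{HU}, among others. The work closest to ours comes from quantum physics. There, the suitably normalized $\sigma_i^2$ are the natural occupation numbers of a pure state of $d$ fermions, and the restrictions on them are called generalized Pauli constraints. The case $n=6$ of~\eqref{eq:three} is the inequality of Borland and Dennis~\cite{BD}; see~\cite{Ruskai} for a proof. Building on~\cite{BS}, Altunbulak and Klyachko~\cite{AK} characterized the constraints on the full vector $(\sigma_1,\ldots,\sigma_n)$ by the nonvanishing of certain coefficients from Schubert calculus. They also found infinite series of necessary conditions with coefficients $0$ and $1$. Their criterion has been turned into complete lists by computer for small formats, with $n$ up to about eleven~\cite{AK,Schilling}, and in these formats our inequalities follow from the lists. Maci\k{a}\.zek and Tsanov~\cite{MT} obtained inner and outer bounds for the attainable set by studying it near tensors of rank $d$. To the best of our knowledge, an explicit and complete description of the trailing values for all $n$ has not been available for any $d\ge3$.

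The proof uses one deep result, the convexity theorem for moment maps~\cite{Kirwan,OS}, and three ideas from the same area. These are the passage to a neighborhood of a tensor of rank $d$ as in~\cite{MT}, the use of bases adapted to both a tensor and its eigenspaces as in~\cite{AK,BS}, and a second-order condition for facets due to Vergne and Walter~\cite{VW}, which is related to work of Ressayre~\cite{Ressayre}. We prove the versions of these ideas that we need. The new ingredients are the family of weights and a counting argument showing that the second-order condition leaves room for no others.

Section~\ref{sec:trailing} states the characterization and reduces it to an optimization problem for tensors of lower order. The lower bounds are proved in Section~\ref{sec:bounds}, and their completeness in Section~\ref{sec:complete}. Section~\ref{sec:examples} contains special cases and the example with Fibonacci numbers.

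\section{Trailing singular values}\label{sec:trailing}

We start with some notation. Let $[n]=\{1,\ldots,n\}$. For a vector $a$ and an index set $J$, we write $a_J=\sum_{i\in J}a_i$, with $a_\emptyset=0$. An antisymmetric tensor $\calX$ of order $j\ge1$ is determined by its \emph{coefficients} $\calX(J)=\calX(i_1,\ldots,i_j)$, where $J=\{i_1<\cdots<i_j\}$, and these can be chosen freely. For $j=1$, the tensor is a vector. We set
\[
 |\calX|^2=\sum_J\calX(J)^2,\qquad G(\calX)=\frac1{(j-1)!}\,\mathbf X_{(1)}\mathbf X_{(1)}^T ,
\]
and denote by $\lambda(\calX)$ the vector of eigenvalues of $G(\calX)$ in nonincreasing order. The entries of $G(\calX)$ are
\begin{equation}\label{eq:gram}
 G(\calX)_{ii}=\sum_{J\ni i}\calX(J)^2,\qquad
 G(\calX)_{ik}=\sum_{J:\ i\in J,\ k\notin J}\pm\,\calX(J)\,\calX\big((J\setminus\{i\})\cup\{k\}\big)\quad(i\ne k).
\end{equation}
An orthogonal change of basis, applied in all modes, preserves $|\calX|$ and acts on $G(\calX)$ by similarity. In particular,~\eqref{eq:gram} implies $\lambda_1(\calX)\le|\calX|^2$. For $\calA$ of order $d$ we have $\sigma_i^2=(d-1)!\,\lambda_i(\calA)$. All our statements are invariant under scaling, so the proofs can work with $\lambda_i(\calA)$ in place of $\sigma_i^2$.

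\subsection{The characterization}

Fix $d\ge3$ and let
\[
 K_j=\binom d{j+1},\qquad j\ge1 .
\]
A finite, possibly empty, sequence $z=(z_1,\ldots,z_s)$ of real numbers smaller than $\half$ is called \emph{admissible} if
\begin{equation}\label{eq:admissible}
 z_\ell\ge\min\{z_I,\,1-z_I\}\qquad\text{for all $\ell\in[s]$ and $I\subseteq[\ell-1]$ with $|I|\le d-2$.}
\end{equation}
The sets with $|I|\le1$ show that $0\le z_1\le\cdots\le z_s$. A \emph{label} of $z$ is a pair $(I,c)$ with
\[
 I\subseteq[s],\qquad z_I<\half,\qquad c\in[K_{|I|+1}],
\]
and its \emph{value} is $1-z_I$. Note that $|I|\le d-2$ for every label, and that all values exceed $\half$.

The \emph{weight sequence} $w(z)=(w_1,w_2,\ldots)$ is the concatenation of blocks $0,1,\ldots,s$, followed by $\half,\half,\ldots$. Block $0$ consists of the values of the labels with $I=\emptyset$, that is, of $K_1$ ones. For $\ell\ge1$, block $\ell$ consists of $z_\ell$, followed by the values of the labels with $\max I=\ell$ in nonincreasing order. Thus every label has its own position in $w(z)$. The position of $z_\ell$ is denoted by $p_\ell$ and is called a \emph{head}.

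For example, $d=4$ gives $(K_1,K_2,K_3)=(6,4,1)$. Writing $v^{\times k}$ for $k$ copies of $v$, we obtain
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l}
 z & w(z)\\ \hline
 \text{empty} & 1^{\times6},\ \half,\ \half,\ldots\\
 (0) & 1^{\times6},\ 0,\ 1^{\times4},\ \half,\ \half,\ldots\\
 (0,0) & 1^{\times6},\ 0,\ 1^{\times4},\ 0,\ 1^{\times5},\ \half,\ \half,\ldots\\
 (\tfrac14,\tfrac14) & 1^{\times6},\ \tfrac14,\ (\tfrac34)^{\times4},\ \tfrac14,\ (\tfrac34)^{\times4},\ \half,\ \half,\ldots\\
 (\tfrac16,\tfrac16,\tfrac13) & 1^{\times6},\ \tfrac16,\ (\tfrac56)^{\times4},\ \tfrac16,\ (\tfrac56)^{\times4},\ \tfrac23,\ \tfrac13,\ (\tfrac23)^{\times4},\ \half,\ \half,\ldots
\end{array}
\]
If $(I,c)$ belongs to block $\ell\ge1$ and $(I',c')$ to an earlier block, then $z_{I'}\le z_\ell\le z_I$ by~\eqref{eq:admissible}. This yields two properties of every weight sequence.
\begin{itemize}
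\item[(W1)] The sequence $|w_i-\half|$ is nonincreasing, and $0\le w_i\le 1$.
\item[(W2)] We have $w_i<\half$ if and only if $i$ is a head. In that case, $w_{i+1}=1-w_i>\half$.
\end{itemize}
In particular, the weights outside the heads are nonincreasing.

\begin{theorem}\label{thm:main}
Let $d\ge3$, $n\ge d+2$, and $\sigma_{d+1}\ge\cdots\ge\sigma_n\ge0$. There is an antisymmetric tensor $\calA\in\R^{n\times\cdots\times n}$ of order $d$ with these trailing singular values if and only if
\begin{equation}\label{eq:main}
 \sigma_{d+1}^2\le\sum_{i=1}^{n-d-1}w_i(z)\,\sigma_{d+1+i}^2
\end{equation}
holds for every admissible $z$. For fixed $d$ and $n$, finitely many $z$ suffice. For $d=3$, the single inequality~\eqref{eq:three} suffices.
\end{theorem}

The empty sequence gives~\eqref{eq:simplest}. For $d=3$, a sufficiently long sequence of zeros gives~\eqref{eq:three}. The proof of Theorem~\ref{thm:main} is completed at the end of Section~\ref{sec:complete}.

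\subsection{Convexity}

For a tuple $X=(\calX_1,\ldots,\calX_k)$ of antisymmetric tensors of the same size, let $|X|^2=\sum_i|\calX_i|^2$ and $G(X)=\sum_iG(\calX_i)$. As before, $\lambda(X)$ contains the ordered eigenvalues of $G(X)$. We rely on the following known result.

\begin{theorem}[\cite{Kirwan,OS}]\label{thm:convex}
Fix positive integers $m,j_1,\ldots,j_k$. As $X$ ranges over all tuples of real antisymmetric tensors of size $m$ and orders $j_1,\ldots,j_k$, the points $\big(|X|^2,\lambda(X)\big)$ form a closed convex polyhedral cone in $\R^{m+1}$. Complex tensors give the same cone.
\end{theorem}

To match this with the references, let the unitary group $U(m)$ act on the projective space of complex tuples. Up to the usual identifications, the moment map is $X\mapsto G(X)/|X|^2$. By Kirwan's theorem~\cite{Kirwan}, its ordered eigenvalues fill a convex polytope. By the theorem of O'Shea and Sjamaar~\cite{OS}, applied to complex conjugation, the real points already fill this polytope.

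\subsection{Reduction to tensors of lower order}

From now on, $m=n-d-1\ge1$. A \emph{system} is a tuple
\[
 X=\big(\calX_{j,c}:\ j\in[d-1],\ c\in[K_j]\big),
\]
where $\calX_{j,c}$ is a real antisymmetric tensor of order $j$ and size $m$. Its coefficients are denoted by $X(J,c)=\calX_{|J|,c}(J)$, for $\emptyset\ne J\subseteq[m]$ and $c\in[K_{|J|}]$. By~\eqref{eq:gram}, every $a\in\R^m$ satisfies
\begin{equation}\label{eq:diagonal}
 \sum_{i=1}^m a_i\,G(X)_{ii}-|X|^2=\sum_{(J,c)}(a_J-1)\,X(J,c)^2 .
\end{equation}
On the cone $C=\{x\in\R^m:\ x_1\ge\cdots\ge x_m\ge0\}$, we consider the function
\[
 g(x)=\max\big\{|X|^2:\ X\text{ is a system with }\lambda(X)=x\big\}.
\]

\begin{lemma}\label{lemma:g}
The function $g$ is well defined. It is the minimum of finitely many linear functions $x\mapsto a^Tx$, each of which coincides with $g$ on a nonempty open subset of $C$. Moreover,
\begin{equation}\label{eq:glower}
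 g(x)\ge x_1+x_2+x_3+x_5+x_7+\cdots,
\end{equation}
where $x_i=0$ for $i>m$.
\end{lemma}

\begin{proof}
For $k\in[m]$, let $r=k$ if $k\le3$. Otherwise, let $r\in\{2,3\}$ have the same parity as $k$. As $K_1\ge3$ and $K_2\ge1$, we can form the system whose nonzero coefficients are
\[
 X(\{c\},c)=1\quad(c\in[r]),\qquad X(\{i,i+1\},1)=1\quad(i=r+1,r+3,\ldots,k-1).
\]
Then $\lambda(X)=e_1+\cdots+e_k$, and $|X|^2=(k+r)/2$ equals the right-hand side of~\eqref{eq:glower} at this point. These $m$ points generate $C$. By Theorem~\ref{thm:convex}, every $x\in C$ is therefore attained by a system for which $|X|^2$ equals the right-hand side of~\eqref{eq:glower}.

Since $|X|^2\le\trace G(X)$, the maximum defining $g(x)$ exists. The graph of $g$ is the upper boundary of a polyhedral cone, so $g$ is a minimum of finitely many linear functions. Those that do not coincide with $g$ on an open set can be dropped.
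\end{proof}

We call the vectors $a$ from Lemma~\ref{lemma:g} the \emph{facet vectors}. The next lemma connects systems with tensors of order $d$. Its first part is where the rank gap from~\cite{BK} enters.

\begin{lemma}\label{lemma:reduction}
\begin{itemize}
\item[(i)] For every antisymmetric $\calA$ of order $d$ and size $n$, there is a system $X$ with $\lambda_{d+1}(\calA)\le|X|^2$ and $\lambda_i(X)\le\lambda_{d+1+i}(\calA)$ for all $i\in[m]$.
\item[(ii)] If $x\in C$ and $x_1\le y\le g(x)$, then there is an antisymmetric $\calA$ of order $d$ and size $n$ with $\big(\lambda_{d+1}(\calA),\ldots,\lambda_n(\calA)\big)=(y,x)$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $[d]$ has $K_j$ subsets of cardinality $d-1-j$, which we enumerate as $S_{j,c}$. For $J\subseteq[m]$, let $J^+=\{d+1+i:\ i\in J\}$. Both parts use the correspondence
\begin{equation}\label{eq:correspondence}
 X(J,c)=\calA\big(S_{|J|,c}\cup\{d+1\}\cup J^+\big).
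\end{equation}

(i) Choose the basis such that $G(\calA)=\diag(\lambda(\calA))$. The subtensor with all indices in $[d+1]$ has multilinear rank at most $d$, as does every antisymmetric tensor of order $d$ and size $d+1$~\cite[Theorem 2.2]{BK}. After an orthogonal transformation of the first $d+1$ coordinates, we thus have $\calA(T)=0$ whenever $d+1\in T\subseteq[d+1]$. Now~\eqref{eq:correspondence} defines a system that contains every nonzero coefficient of $\calA$ involving the index $d+1$. The leading $(d+1)\times(d+1)$ block of $G(\calA)$ still has smallest eigenvalue $\lambda_{d+1}(\calA)$, and hence
\[
 \lambda_{d+1}(\calA)\le G(\calA)_{d+1,d+1}=|X|^2 .
\]
For $T\subseteq[d+1]$ with $|T|<d$, let $\calA_T$ be the tensor of order $d-|T|$ with coefficients $\calA_T(J)=\calA(T\cup J^+)$. The trailing $m\times m$ block of $G(\calA)$ equals $\sum_TG(\calA_T)$ and has the eigenvalues $\lambda_{d+2}(\calA),\ldots,\lambda_n(\calA)$. The terms with $d+1\in T$ add up to $G(X)$, and the others are positive semidefinite. This gives $\lambda_i(X)\le\lambda_{d+1+i}(\calA)$.

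(ii) Let $\Lambda$ be the set of all attainable vectors $(\lambda_{d+1}(\calA),\ldots,\lambda_n(\calA))$. By Theorem~\ref{thm:convex}, it is a projection of a polyhedral cone, and thus a closed convex cone.

Let $\calS$ have the single nonzero coefficient $\calS([d])=1$. Let $\calE$ be an antisymmetric tensor of order $d$ in which every nonzero coefficient involves at least two indices larger than $d$. By~\eqref{eq:gram},
\[
 G(t\calS+\calE)=t^2\begin{pmatrix}I_d&0\\0&0\end{pmatrix}+G(\calE).
\]
As $t\to\infty$, the $n-d$ smallest eigenvalues of this matrix converge to the eigenvalues of the trailing $(n-d)\times(n-d)$ block of $G(\calE)$. The ordered eigenvalues of that block therefore form a point of $\Lambda$.

We apply this observation twice. First, take a system $X$ with $\lambda(X)=x$ and $|X|^2=g(x)$. Define $\calE$ by~\eqref{eq:correspondence}, with $\calE$ in place of $\calA$ and all other coefficients zero. The trailing block is $\diag(|X|^2,G(X))$, so $(g(x),x)\in\Lambda$.

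Second, let $2\le k\le m+1$ and partition $\{d+1,\ldots,d+k\}$ into sets $B$ of cardinality two or three. Set $\calE([d-|B|]\cup B)=1$ for each $B$, with all other coefficients zero. The trailing block is $\diag(I_k,0)$, so $e_1+\cdots+e_k\in\Lambda$. The vector $(x_1,x)$ is a nonnegative combination of these points and also belongs to $\Lambda$. The claim follows by convexity.
\end{proof}

\section{Lower bounds}\label{sec:bounds}

The inequalities~\eqref{eq:main} are obtained from a basis in which all negative terms in~\eqref{eq:diagonal} vanish. This basis mixes vectors from dominant eigenspaces with vectors produced by contracting the tensors of the system.

\begin{lemma}\label{lemma:bound}
Let $z$ be admissible. Then every system $X$ satisfies $|X|^2\le\sum_{i=1}^m w_i(z)\lambda_i(X)$.
\end{lemma}

\begin{proof}
Write $w=w(z)$, $x=\lambda(X)$, and $p(I)=\{p_\ell:\ \ell\in I\}$. Padding all tensors with zeros changes neither side of the inequality. We may therefore assume that all blocks of $w$ lie within the first $m$ positions. We choose an orthonormal basis $u_1,\ldots,u_m$ one vector at a time.
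\begin{itemize}
\item If $i$ is a head, we take $u_i$ in the span of $i$ leading eigenvectors of $G(X)$. This is compatible with the $i-1$ orthogonality conditions, and it gives $u_i^TG(X)u_i\ge x_i$.
\item If $i$ is the position of a label $(I,c)$, we contract $\calX_{|I|+1,c}$ with the vectors $u_h$, $h\in p(I)$, which have already been chosen. This leaves a vector $v_{I,c}$. We take $u_i$ such that $v_{I,c}\in\operatorname{span}\{u_1,\ldots,u_i\}$.
\item After the last block, we complete the basis arbitrarily.
\end{itemize}

Express $X$ in this basis. We claim that $X(J,c)=0$ whenever $w_J<1$. By (W2), such a set $J$ contains at most one position that is not a head.

Suppose that there is such a position $i$, and write $J=p(I)\cup\{i\}$. Then $\half\le w_i<1-z_I$, so $(I,c)$ is a label of value larger than $w_i$. Its position precedes $i$, because the weights outside the heads are nonincreasing.

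Otherwise, write $J=p(I)\cup\{i\}$ with $i=p_\ell$ and $I\subseteq[\ell-1]$. Since $z_\ell<1-z_I$, condition~\eqref{eq:admissible} implies $z_I\le z_\ell<\half$. Again $(I,c)$ is a label whose position precedes $i$. In both cases, $X(J,c)=\pm u_i^Tv_{I,c}=0$, as claimed.

Let $\gamma_i$ be the diagonal entries of $G(X)$ in the new basis. From~\eqref{eq:diagonal} we now get $|X|^2\le\sum_iw_i\gamma_i$. Define $\hat w_i=w_{i-1}$ if $i$ is a head and $\hat w_i=w_i$ otherwise. The sequence $\hat w$ is nonincreasing. Since the diagonal of a symmetric matrix is majorized by its eigenvalues, $\sum_i\hat w_i\gamma_i\le\sum_i\hat w_ix_i$. At every head, we have $\hat w_i>w_i$ and $\gamma_i\ge x_i$. Consequently,
\[
 \sum_iw_i\gamma_i=\sum_i\hat w_i\gamma_i-\sum_i(\hat w_i-w_i)\gamma_i
 \le\sum_i\hat w_ix_i-\sum_i(\hat w_i-w_i)x_i=\sum_iw_ix_i .\qedhere
\]
\end{proof}

\section{Completeness of the bounds}\label{sec:complete}

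For $d=3$, Lemma~\ref{lemma:bound} shows that~\eqref{eq:glower} is an equality. For $d\ge4$, we determine $g$ by proving that every facet vector is the beginning of a weight sequence.

\subsection{Optimality conditions}

Given $a\in\R^m$, we call the index $(J,c)$ of a coefficient \emph{deficient} if $a_J<1$. An \emph{inversion} is a pair of positions $(j,i)$ with $j<i$ and $a_j>a_i$. The following lemma is a real, combinatorial version of the facet condition in~\cite{VW}.

\begin{lemma}\label{lemma:optimality}
Let $a$ be a facet vector.
\begin{itemize}
\item[(i)] Let $X$ be a system with $G(X)=\diag(x)$, where $x_1>\cdots>x_m$, and $|X|^2=a^Tx$. Then $a_J=1$ whenever $X(J,c)\ne0$.
\item[(ii)] There is an injective map $\varphi$ from the deficient indices to the inversions such that
\begin{equation}\label{eq:matching}
 \varphi(J,c)=(j,i)\quad\Longrightarrow\quad i\in J\ \text{ and }\ a_j=1-a_{J\setminus\{i\}} .
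\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
A system as in (i) exists, because $g(x)=a^Tx$ on an open set and $G(X)$ can be diagonalized by a change of basis. The function $\Phi(Y)=a^T\lambda(Y)-|Y|^2$ is nonnegative on all systems and vanishes at any such $X$. For a system $Y$, let $L(Y)$ be the derivative of $G(X+tY)$ at $t=0$. The second-order expansion of simple eigenvalues, combined with~\eqref{eq:diagonal}, gives
\begin{equation}\label{eq:expansion}
\begin{split}
 \Phi(X+tY)={}&\sum_{(J,c)}(a_J-1)\big(X(J,c)+tY(J,c)\big)^2\\
 &+t^2\sum_{j<i}\frac{a_j-a_i}{x_j-x_i}\,L(Y)_{ji}^2+O(t^3).
\end{split}
\end{equation}
The term linear in $t$ must vanish for all $Y$, which proves (i).

Suppose that $Y\ne0$ is supported on deficient indices and that $L(Y)_{ji}=0$ for all inversions $(j,i)$. Then the coefficient of $t^2$ in~\eqref{eq:expansion} is negative, which is impossible. Hence the linear map that sends the deficient coefficients of $Y$ to the entries of $L(Y)$ at the inversions is injective. Its matrix has a nonsingular square submatrix containing all columns. A nonzero term in the expansion of its determinant provides an injective map $\varphi$ such that $L(Y)_{ji}$ depends on $Y(J,c)$ whenever $\varphi(J,c)=(j,i)$.

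By~\eqref{eq:gram}, this dependence requires that $J$ contains exactly one of $i$ and $j$, and that $X(J',c)\ne0$ for the set $J'$ obtained by replacing this element with the other. Part (i) gives $a_{J'}=1>a_J$. As $a_j>a_i$, it follows that $i\in J$ and $a_{J\setminus\{i\}}+a_j=1$.
\end{proof}

\subsection{Identification of the facet vectors}

Every entry of $a$ below $\half$ creates many deficient indices, and each of them needs its own inversion. We show that this forces the block structure of a weight sequence. The assumption $d\ge4$ enters through $K_2\ge4$.

\begin{lemma}\label{lemma:facets}
Let $d\ge4$. For every facet vector $a$, there is an admissible $z$ with $a_i=w_i(z)$ for all $i\in[m]$.
\end{lemma}

\begin{proof}
It suffices to find an admissible $z$ such that
\begin{equation}\label{eq:prefix}
 \sum_{i=1}^ka_i\ge\sum_{i=1}^kw_i(z)\qquad\text{for all }k\in[m].
\end{equation}
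Indeed, summation by parts and Lemma~\ref{lemma:bound} then give $a^Tx\ge\sum_iw_i(z)x_i\ge g(x)$ on $C$. Equality holds on an open set, so the two linear functions agree.

Let $\varphi$ be the map from Lemma~\ref{lemma:optimality}. Call a position $i$ \emph{low} if $a_i<\half$. Let $q_1<q_2<\cdots$ be the low positions, and set $z_\ell=a_{q_\ell}$ and $q(I)=\{q_\ell:\ \ell\in I\}$. Let $s\ge0$ be the largest integer, not exceeding the number of low positions, for which $z=(z_1,\ldots,z_s)$ and $Q=q([s])$ have the following properties.
\begin{itemize}
\item[(a)] The sequence $z$ is admissible, and the heads of $w(z)$ are $q_1,\ldots,q_s$.
\item[(b)] Every inversion $(j,i)$ with $i\in Q$ equals $\varphi(J,c)$ for some deficient $(J,c)$ with $J\subseteq Q$.
\end{itemize}
Both hold for $s=0$, so $s$ is well defined. We prove~\eqref{eq:prefix} for this $z$ in four steps.

\medskip\noindent
\emph{Step 1: The labels occupy inversions.}
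Let $i\notin Q$ and $I\subseteq[s]$. By (b), the injectivity of $\varphi$, and~\eqref{eq:matching},
\begin{equation}\label{eq:forced}
 \text{if $(q(I)\cup\{i\},c)$ is deficient, then its image is $(j,i)$ for some $j$ with $a_j=1-z_I$.}
\end{equation}
For $v>\half$, let $\kappa(v)$ be the number of labels of $z$ with value $v$. Applying~\eqref{eq:forced} to these labels shows the following.
\begin{itemize}
\item[$(*)$] If $i\notin Q$ and $v>\max\{a_i,\half\}$, then at least $\kappa(v)$ inversions $(j,i)$ with $a_j=v$ are images of indices $(J,c)$ with $J\setminus Q=\{i\}$. In particular, $v$ occurs at least $\kappa(v)$ times in $a$ before position $i$.
\end{itemize}
For each $v>\half$, we \emph{mark} the first $\kappa(v)$ positions $j$ with $a_j=v$, or all of them if there are fewer. A position is \emph{free} if it is neither marked nor in $Q$. Every low position outside $Q$ is free. It comes after all of $Q$ and, by $(*)$, after a full set of marks, one for each label.

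\medskip\noindent
\emph{Step 2: Counting pairs.}
Fix $k\in[m]$ and $\theta>0$, and consider the sets
\begin{align*}
 P_-&=\{i\le k:\ i\text{ is free},\ a_i\le\half-\theta\},\\
 P_+&=\{i\le k:\ i\text{ is free},\ a_i\ge\half+\theta\},\\
 P_0&=\{i\le k:\ i\notin Q,\ |a_i-\half|<\theta\},
\end{align*}
with cardinalities $n_-$, $n_+$, and $n_0$. Together they contain all free positions in $[k]$. We claim that
\begin{equation}\label{eq:alternative}
 n_->n_+\quad\Longrightarrow\quad n_-=1\ \text{ and }\ n_0=n_+=0 .
\end{equation}
Assume $n_->n_+$. There are $\binom{n_-}2+n_-n_0$ two-element subsets $J$ of $P_-\cup P_0$ that meet $P_-$. Each of them gives $K_2\ge4$ deficient indices $(J,c)$. Write $\varphi(J,c)=(j,i)$ and $J=\{i,h\}$, so that $j<i\le k$ and $a_j=1-a_h$. We count the possible images.

If $h\in P_-$, then $a_j\ge\half+\theta$. Fix $i\in P_-\cup P_0$ and $v\ge\half+\theta$. Exactly $\kappa(v)$ of the positions $j<i$ with $a_j=v$ are marked, and the others lie in $P_+$. By $(*)$, at least $\kappa(v)$ of the corresponding inversions are taken by sets with only one element outside $Q$, whereas $J$ has two. Summing over $v$ leaves at most $n_+$ images for each $i$, and at most $n_+(n_-+n_0)$ in total.

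If $h\in P_0$, then $i\in P_-$ and $|a_j-\half|<\theta$. Thus either $j\in P_0$, or $j=q_\ell\in Q$ with $|z_\ell-\half|<\theta$. There are at most $n_0$ such $\ell$. To see this, note that $[k]$ contains a full set of marks because $P_-\ne\emptyset$, and that the marks for the labels $(\{\ell\},1)$ in question belong to $P_0$. This case therefore allows at most $2n_-n_0$ images.

Since $\varphi$ is injective and $n_+\le n_--1$, we obtain
\[
 2n_-(n_--1)+4n_-n_0\le(n_--1)(n_-+n_0)+2n_-n_0 .
\]
Equivalently, $n_-(n_--1)+(n_-+1)n_0\le0$. This proves~\eqref{eq:alternative}.

\medskip\noindent
\emph{Step 3: The first free position, if there is one, is not low.}
Assume the contrary. Then this position is $i=q_{s+1}$, and the positions before it are exactly $Q$ and a full set of marks. Hence $i$ is the first position after the last block of $w(z)$.

Apply~\eqref{eq:alternative} with $k=i$ and $\theta=\half-z_{s+1}$. Here $n_-=1$ and $n_+=0$, so $n_0=0$. Every label of $z$ therefore has value at least $1-z_{s+1}$. In other words,
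\[
 z_{s+1}\ge z_I\qquad\text{for all $I\subseteq[s]$ with $|I|\le d-2$ and $z_I<\half$.}
\]
In particular, $z_{s+1}\ge z_\ell$ for $\ell\le s$, and no entry of $a$ before position $i$ lies in the interval $(z_{s+1},\half]$.

Now let $I\subseteq[s]$ with $|I|\le d-2$ and $z_I\ge\half$. If $z_{s+1}<1-z_I$, then $(q(I)\cup\{i\},1)$ is deficient, and~\eqref{eq:forced} produces an earlier entry in that interval. Hence $z_{s+1}\ge1-z_I$. We conclude that (a) holds for $s+1$.

The inversions $(j,i)$ are exactly those with $j$ marked. By $(*)$, all of them are images of indices with $J\subseteq Q\cup\{i\}$. Thus (b) also holds for $s+1$, contradicting the choice of $s$.

\medskip\noindent
\emph{Step 4: Proof of~\eqref{eq:prefix}.}
Let $w=w(z)$. By (a), $a_i=w_i$ for $i\in Q$. Outside $Q$, the sequence $w$ lists the label values in nonincreasing order and then continues with $\half$.

Suppose first that $[k]$ contains no low position outside $Q$. Let $i\le k$ be the $r$th position outside $Q$, so that $a_i\ge\half$. If $a_i<w_i$, then at least $r$ labels have a value larger than $a_i$. By $(*)$, at least $r$ positions outside $Q$ then precede $i$, a contradiction. Hence $a_i\ge w_i$ for all $i\le k$.

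Otherwise, $[k]$ contains $Q$ and a full set of marks. These positions carry the same numbers as the blocks of $w$, and therefore
\[
 \sum_{i=1}^k(a_i-w_i)=\sum_{i\le k,\ i\text{ free}}\big(a_i-\half\big)=\int_0^\infty(n_+-n_-)\,d\theta .
\]
If $n_->n_+$ for some $\theta$, then~\eqref{eq:alternative} shows that $[k]$ contains exactly one free position and that this position is low. Step 3 excludes this. The integral is thus nonnegative, which proves~\eqref{eq:prefix}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\calA$, let $X$ be the system from Lemma~\ref{lemma:reduction}~(i). Since the weights are nonnegative, Lemma~\ref{lemma:bound} gives
\[
 \lambda_{d+1}(\calA)\le|X|^2\le\sum_{i=1}^mw_i(z)\lambda_i(X)\le\sum_{i=1}^mw_i(z)\lambda_{d+1+i}(\calA)
\]
for every admissible $z$. Hence~\eqref{eq:main} is necessary.

Conversely, let $y=\sigma_{d+1}^2$ and $x=(\sigma_{d+2}^2,\ldots,\sigma_n^2)$, so that $x\in C$ and $y\ge x_1$. For $d=3$, the inequalities~\eqref{eq:three} and~\eqref{eq:glower} imply $y\le g(x)$. For $d\ge4$, the same conclusion follows from~\eqref{eq:main} for the finitely many $z$ that Lemma~\ref{lemma:facets} assigns to the facet vectors. Lemma~\ref{lemma:reduction}~(ii) and a rescaling yield the desired tensor.
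\end{proof}

\begin{remark}
By Theorem~\ref{thm:convex}, the characterization also holds for complex tensors. In the language of~\cite{AK}, the inequalities~\eqref{eq:main}, together with ordering and nonnegativity, generate all homogeneous generalized Pauli constraints that do not involve the $d$ largest occupation numbers.
\end{remark}

\section{Special cases and examples}\label{sec:examples}

\subsection{Short descriptions}

If $n$ is not too large relative to $d$, only the first two blocks of the weight sequences matter.

\begin{corollary}\label{cor:short}
Let $d\ge3$, $n\ge d+2$, and $k=d+2+\binom d2$. For antisymmetric tensors of order $d$ and size $n$, the following statements hold.
\begin{itemize}
\item[(i)] Every sequence $\sigma_{d+2}\ge\cdots\ge\sigma_n\ge0$ is attained.
\item[(ii)] The inequality $\sigma_{d+1}^2\le\sigma_{d+2}^2+\cdots+\sigma_n^2$ always holds. It characterizes the ordered trailing singular values if and only if $n<k$.
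\item[(iii)] For $k\le n\le k+\binom d3$, the ordered trailing singular values are characterized by
\[
 \sigma_{d+1}^2\le\sum_{i=d+2}^{k-1}\sigma_i^2+\min\Big\{\frac12\sum_{i=k}^n\sigma_i^2,\ \sum_{i=k+1}^n\sigma_i^2\Big\}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
For (i), choose $\sigma_{d+1}=\sigma_{d+2}$ and use $w_1(z)=1$. The inequality in (ii) follows from~\eqref{eq:simplest}, which is strictly stronger for $n\ge k$. For $n<k$, all weights in~\eqref{eq:main} equal one. In (iii), the weights for nonempty $z$ are $1,\ldots,1,z_1,1-z_1,\ldots,1-z_1$. They are convex combinations of the weights for $z=(0)$ and for the empty sequence.
\end{proof}

For $n\ge d+2$, parts (i) and (ii) recover the result of~\cite{BK} that the ranks $d+2,\ldots,n$ occur while $d+1$ does not.

\begin{remark}
The bounds limit how fast the singular values can start to decay. If $\sigma_{d+1}>0$, Corollary~\ref{cor:short}~(ii) rules out that $\sigma_{d+1+i}^2\le2^{-i}\sigma_{d+1}^2$ for all $i\ge1$. For $d=3$ and $0<\rho<1$, it follows from~\eqref{eq:three} that the decay $\sigma_{4+i}^2=\rho^i\sigma_4^2>0$, $i\in[n-4]$, is attained for some $n\ge5$ exactly when $\rho^2+\rho/(1-\rho^2)>1$. The threshold is $\rho\approx0.525$.
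\end{remark}

\subsection{An example with Fibonacci numbers}

All weights in~\eqref{eq:three} and Corollary~\ref{cor:short} belong to $\{0,\half,1\}$. One might hope that the other weight sequences are redundant. The following theorem shows that, for order four, no finite set of weights works for all $n$. Let $F_1=F_2=1$ and $F_{\ell+1}=F_\ell+F_{\ell-1}$.

\begin{theorem}\label{thm:fibonacci}
Let $d=4$, $s\ge3$, and $n=11+s(s+9)/2$. Consider any finite set of linear inequalities that describes the attainable vectors $(\sigma_5^2,\ldots,\sigma_n^2)$. It contains a positive multiple of an inequality $\sigma_5^2\le\sum_{i=1}^{n-5}a_i\sigma_{5+i}^2$ with
\[
 0<a_7\le\frac1{2F_s}.
\]
\end{theorem}

\begin{proof}
By the proof of Theorem~\ref{thm:main}, the attainable set is the cone $\{(y,x):\ x\in C,\ x_1\le y\le g(x)\}$. It has full dimension by~\eqref{eq:glower}, and every facet vector $a$ gives a facet inequality $y\le a^Tx$. Such an inequality occurs, up to a positive factor, in every finite description. It remains to find a facet vector with the stated property.

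Let $z=t(F_1,\ldots,F_s)$ with $0<t<1/(2F_{s+1})$. This sequence is admissible, and $z_I<\half$ for all $|I|\le2$. After its head, block $\ell$ of $w(z)$ contains the four labels $(\{\ell\},c)$ and then the labels $(\{1,\ell\},1),\ldots,(\{\ell-1,\ell\},1)$. The blocks have total length $6+\sum_{\ell=1}^s(\ell+4)=m$, and $p_1=7$.

We define a system $X$ with one nonzero coefficient for each label. If $(I,c)$ has position $i$, we set
\[
 X\big(\{p_\ell:\ \ell\in I\}\cup\{i\},\,c\big)=\sqrt{x_i},
\]
with $x_i>0$ still to be chosen. Within each tensor of $X$, no two of these index sets differ by the exchange of a single element. By~\eqref{eq:gram}, $G(X)=\diag(x)$, where $x_{p_\ell}$ is the sum of $x_i$ over the labels with $\ell\in I$. These labels come after $p_\ell$ and include the next four positions. Choosing the $x_i$ from the last position to the first, we can thus arrange that $x_1>\cdots>x_m>0$.

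The weights $w_i(z)$ sum to one on the index set of every nonzero coefficient. Hence~\eqref{eq:diagonal} and Lemma~\ref{lemma:bound} give
\begin{equation}\label{eq:tight}
 |X|^2=\sum_iw_i(z)x_i=g(x).
\end{equation}

Let $a$ be any facet vector with $a^Tx=g(x)$, and set $b_\ell=a_{p_\ell}$. By Lemma~\ref{lemma:optimality}~(i), the entry of $a$ at the position of the label $(I,c)$ equals $1-b_I$. By Lemma~\ref{lemma:facets}, $a$ is the beginning of some weight sequence. According to (W1) and (W2), $|a_i-\half|$ is therefore nonincreasing, and any entry below $\half$ is followed by one above $\half$.

The two entries after $p_\ell$ both equal $1-b_\ell$, so $b_\ell\le\half$. For $2\le\ell<s$, the entry $1-b_{\ell-1}-b_\ell$ is followed by $b_{\ell+1}\le\half$ and is consequently at least $\half$. The monotonicity of $|a_i-\half|$ now yields
\[
 b_2\ge b_1\ge0,\qquad b_{\ell+1}\ge b_\ell+b_{\ell-1}\quad(2\le\ell<s).
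\]
Thus $0\le F_sa_7=F_sb_1\le b_s\le\half$.

If all these facet vectors had $a_7=0$, then $g(x-\varepsilon e_7)=g(x)$ for small $\varepsilon>0$. However, Lemma~\ref{lemma:bound} and~\eqref{eq:tight} give $g(x-\varepsilon e_7)\le g(x)-\varepsilon t$. Hence at least one of them has $a_7>0$.
\end{proof}

\section{Conclusions}

The missing multilinear rank $d+1$ is the boundary case of a family of lower bounds on the singular values that follow $\sigma_{d+1}$. For all $d\ge3$ and $n\ge d+2$, these bounds are the only restrictions that antisymmetry places on the trailing singular values. No further improvement of the rank restrictions in~\cite{BK} is therefore possible in terms of these values alone. One inequality suffices for order three, whereas order four requires arbitrarily small positive weights as $n$ grows.

Our existence proof rests on convexity and does not provide an algorithm for constructing a tensor with prescribed trailing singular values. We have also not determined how large the norm of such a tensor must be, or precisely which admissible sequences give facets when $d\ge4$.

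\end{document}
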